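# Exact Estimation of Random Low-Rank Quantum States Under Dense Real Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Cong, Ling, and Li posed the problem of recovering a rank-$r$ density matrix $\rho\in\mathbb C^{d\times d}$ from $\mathcal O(rd\log d)$ Pauli measurements of $\rho+S$. The disturbance $S$ is a real matrix, and in their experiments it has $d^2/10$ nonzero entries, asymptotically far more than there are measurements. We solve this problem for noiseless data and states supported on a uniformly random complex subspace. For $r$ up to a small constant times $d$, a suitable random choice of $\mathcal O(rd\log d)$ Pauli measurements and two convex programs recover $\rho$ exactly with high probability. The $d^2/10$ entries may be chosen with knowledge of $\rho$, but not of the measurements. For $r=o(\sqrt d)$, the original convex program succeeds with $\mathcal O(rd\log^6d)$ suitably chosen measurements, and we determine its breakdown point. The tolerated fraction of adversarial entries among those read is $0.1866\ldots$, the root of $\alpha(1-\log\alpha)=1/2$. Any fixed fraction below one is tolerated if $S$ is independent of the state. With uniformly random Pauli measurements, Wishart states of rank $o(d)$, and Bernoulli–Gaussian disturbances of the original amplitude, no estimator has mean infidelity below $(1-o(1))(r+1)/(4d)$ until order $d^2/\log d$ measurements are taken. We attain this value with $\mathcal O(rd\log^2d)$ measurements. All recovery guarantees require $S$ to be real.**

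***Index Terms*—Breakdown point, compressive sensing, Pauli measurements, quantum state estimation (QSE), robust principal component analysis (RPCA).**

## I. Introduction

Quantum state estimation (QSE) reconstructs the density matrix $\rho$ of $n$ qubits, a $d\times d$ matrix with $d=2^n$, from measured expectation values. If $\rho$ has rank $r$, then $\mathcal O(rd\log d)$ random Pauli expectation values determine it [2], [3]. With further logarithmic factors, one set of measurements serves all such states [4], and positivity can replace a rank penalty [5].

Zhang *et al.* [1] sought to keep this measurement count when the state itself is disturbed. Their data are Pauli measurements of $\rho+S$, where $S$ is real and sparse. Their estimator minimizes $\|S\|_1$ subject to the data and to the requirement that $\rho$ be a state. They designed an inexact alternating direction method of multipliers (I-ADMM) and proved that it converges to a minimizer. Whether that minimizer is the true state was left to simulations, in which $\rho$ is a complex Wishart state and $S$ has $d^2/10$ nonzero entries.

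The existing theory does not reach this regime. Compressive robust principal component analysis (RPCA) recovers the disturbance along with the low-rank matrix, so it needs more measurements than there are disturbed entries [6], [7]. Robust matrix completion uses fewer observations, but it restricts the positions of the errors, as does RPCA with complete data. The standard guarantees assume random positions [8]–[10] or a fraction $\mathcal O(1/r)$ of errors in each row and column [10]–[13]. Densities near one require random signs as well [10]. For complex errors some such restriction is necessary: changing the phase of one basis vector produces a different state and alters fewer than $2d$ entries. Corrupted-sensing tomography [14] treats a different model, in which few measured values are wrong.

Our starting point is a feature of the model in [1]: the state is complex and the disturbance is real. About half of the Pauli measurements therefore see only the undisturbed imaginary part of $\rho$. For a random low-rank state, this part leaves only $\mathcal O(r^2)$ parameters undetermined, and these can be found without recovering $S$. We obtain three results.

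1. For states with uniformly random support and rank up to a small constant times $d$, suitably chosen $\mathcal O(rd\log d)$ Pauli measurements give exact recovery despite $d^2/10$ real errors. The errors may depend on the state and fill entire rows, provided that they are independent of the choice of measurements (Theorem 1 and Corollary 1).
2. For such states of rank $o(\sqrt d)$, the program of [1] also recovers exactly, from suitably chosen $\mathcal O(rd\log^6d)$ measurements. Its adversarial breakdown point is $0.1866\ldots$, and the rank scale $\sqrt d$ is sharp for this program (Theorem 2).
3. Uniformly random measurements give an error bound for every low-rank state that does not depend on the real disturbance (Theorem 3). For Wishart states of rank $o(d)$, the mean infidelity is asymptotically $(r+1)/(4d)$. No estimator improves on it with fewer than order $d^2/\log d$ such measurements (Theorem 4).

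Several ingredients come from earlier work. We use the Pauli sampling theorems of Gross [3] and Liu [4]. Reading matrix entries from groups of Pauli measurements is the hybrid scheme of [2]. The nuclear norm of the imaginary part is a known measure of imaginarity [15], [16], and Haar-random pure states are known to be almost maximally imaginary [17]. Dwork, McSherry, and Talwar [18] characterized the breakdown point of $\ell_1$ regression by the mass of the largest coordinates, obtaining $0.239$ for Gaussian designs. Errors independent of the design are known to be tolerable at much higher densities [19]. Our contribution is the reduction of disturbed QSE to a small regression problem and the sharp limits that follow from it.

Section II states the model, and Section III describes the measurements and estimators. Section IV contains the exact recovery theorems. Section V treats uniformly random measurements, and Section VI concludes. The proofs are in the Appendices.

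*Notations:* $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator (or Euclidean), nuclear, Frobenius, and entrywise $\ell_1$ norms. The matrices $\bar A$, $A^{\mathrm T}$, and $A^{\mathrm H}$ are the conjugate, transpose, and conjugate transpose of $A$. Real and imaginary parts are taken entrywise. The positive part of a Hermitian matrix $A$ is $A_+$. For $A,B\succeq0$, the fidelity is $F(A,B)=\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$. The infidelity of two states is $1-F^2$. Logarithms are natural, and $C_0$ denotes a sufficiently large absolute constant.

## II. QSE With Real Disturbance

Index the computational basis by $\mathbb F_2^n$. The Pauli strings are the Hermitian matrices

$$
\omega_{a,c}|x\rangle=i^{|a\wedge c|}(-1)^{c\cdot x}|x+a\rangle,\qquad a,c\in\mathbb F_2^n,
\tag{1}
$$

where $|a\wedge c|$ is the number of positions at which both $a$ and $c$ equal one. We call $a$ the *shift* of the string. The string is a real matrix when $|a\wedge c|$ is even and a purely imaginary matrix otherwise.

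The data are

$$
b_j=\operatorname{tr}\big(\omega_j(\rho+S)\big),\qquad j=1,\ldots,m,\qquad S\in\mathbb R^{d\times d}.
\tag{2}
$$

We do not require $S$ to be symmetric. If it is, all $b_j$ are real. Up to a common scale, (2) includes every mixture of $\rho$ with a real density matrix, such as a diagonal state or a thermal state of a real Hamiltonian.

The nuclear norm equals one on all states, so the program of [1] is equivalent to

$$
\begin{aligned}
\min\quad&\|S'\|_1\\
\text{s.t.}\quad&\operatorname{tr}\big(\omega_j(\rho'+S')\big)=b_j\quad\text{for all }j,\\
&\rho'\succeq0,\quad\operatorname{tr}\rho'=1,\quad S'\in\mathbb R^{d\times d}.
\end{aligned}
\tag{3}
$$

We keep the disturbance variable real, as it is declared in [1]. In I-ADMM, this means taking the real part before soft thresholding. We say that (3) *recovers* $\rho$ if every minimizer has $\rho'=\rho$.

Let $\Xi\in\mathbb C^{d\times r}$ have independent standard complex Gaussian entries. A state has *random support* if its range is the column space of $\Xi$. Its nonzero eigenvalues are unrestricted. The *Wishart state* $\Xi\Xi^{\mathrm H}/\|\Xi\|_F^2$ used in [1] is one example. Measurements are always chosen independently of the state.

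## III. Measurements and Estimators

### A. Imaginary Strings

Put $K=\rho-\bar\rho$. This matrix is Hermitian, purely imaginary, and of rank at most $2r$. For an imaginary string, $\operatorname{tr}(\omega_jS)$ is purely imaginary. Consequently

$$
\operatorname{tr}(\omega_jK)=
\begin{cases}
2\operatorname{Re}b_j,&\omega_j\text{ imaginary},\\
0,&\omega_j\text{ real}.
\end{cases}
\tag{4}
$$

Define $\hat K$ as a minimizer of $\|Z\|_*$ among purely imaginary Hermitian matrices $Z$ having the coefficients (4). We use two published results. In both, $m_0$ strings are drawn independently and uniformly, and $\beta\ge1$.

*Fact 1 (Gross [3], Fourier-type bases):* Fix a Hermitian matrix of rank at most $2r$. If $m_0\ge C_0\beta rd\log d$, then with probability at least $1-e^{-\beta}$ it is the unique Hermitian matrix of least nuclear norm having its sampled Pauli coefficients.

*Fact 2 (Liu [4]):* If $m_0\ge C_0\beta rd\log^6d$, then with probability at least $1-e^{-\beta}$ the normalized sampling map is a restricted isometry on $\{Z:\|Z\|_*\le10\sqrt r\|Z\|_F\}$. In particular, it annihilates no nonzero member of this set.

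Fact 1 gives $\hat K=K$ simultaneously for all real $S$.

Call a set of imaginary strings *admissible* if every purely imaginary Hermitian matrix $Z$ that it annihilates satisfies

$$
\|Z\|_F\le\frac{\|Z\|_*}{10\sqrt r}.
\tag{5}
$$

Real strings annihilate every such $Z$. Hence the imaginary members of the sample in Fact 2 form an admissible set.

If $P_0$ is an orthogonal projector of corank at most $2r$, then $Z-P_0ZP_0$ has rank at most $4r$ and Frobenius norm at most $\|Z\|_F$. Thus (5) implies

$$
\|Z-P_0ZP_0\|_*\le\tfrac15\|Z\|_*.
\tag{6}
$$

### B. Complete Shifts and a Two-Stage Estimator

By (1), the $d$ measurements with shift $a$ are, up to known phases, the Walsh–Hadamard transform of the entries $(\rho+S)_{x,x+a}$. Taking all of them, which we call a *complete shift*, reads these entries.

For a set $J$ of $q$ shifts, write

$$
\operatorname{av}(f)=\frac1{qd}\sum_{a\in J}\sum_xf_{x,x+a},
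\qquad
\delta_J(S)=\operatorname{av}(\mathbf 1_\Omega),
$$

where $\Omega$ is the support of $S$. Thus $\delta_J(S)$ is the disturbed fraction of the entries read.

> **Algorithm 1** Two-Stage Estimator
>
> **Require:** Data for $m_0$ uniformly random strings and for the complete shifts in $J$.
>
> 1. Compute $\hat K$ from the random strings.
> 2. Let the columns of $V$ be a real basis of the range of $i\hat K$.
> 3. Obtain $M=\operatorname{Re}(\rho+S)$ on the shifts in $J$.
> 4. Find a real symmetric $\hat B$ minimizing $\operatorname{av}|M-VBV^{\mathrm T}|$.
> 5. Return $V\hat BV^{\mathrm T}+\hat K/2$.

The algorithm uses at most $m_0+qd$ measurements, one semidefinite program, and one linear program. It has no regularization parameter and does not use the trace of $\rho$.

## IV. Main Results and Recovery Analysis

*Theorem 1:* Let $\rho$ have rank $r$ and random support. Let $\beta\ge1$ and $m_0\ge C_0\beta rd\log d$, and fix a set $J$ of $q$ nonzero shifts.

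1. If $q\ge C_0(r+\log d)$, then with probability at least $1-e^{-\beta}-1/d$, Algorithm 1 returns $\rho$ for every real $S$ with $\delta_J(S)\le1/9$.
2. Let a real $S$ be fixed independently of $\rho$, with $\delta_J(S)=1-\zeta<1$. If $q\ge C_0\zeta^{-2}(r+\log d)$, then Algorithm 1 returns $\rho$ with probability at least $1-e^{-\beta}-2r/d$.

*Proof:* See Appendix A. ∎

*Corollary 1:* There is an absolute constant $c>0$ such that the following holds for large $d$ and $r\le cd$. Let $\rho$ have rank $r$ and random support. Let $S$ be real with at most $d^2/10$ nonzero entries, depending arbitrarily on $\rho$ but not on the choice of measurements. Then Algorithm 1 recovers $\rho$ from $\mathcal O(rd\log d)$ nonadaptive Pauli measurements with probability at least $0.99$.

*Proof:* Choose $q=\lceil C_0(r+\log d)\rceil$ nonzero shifts uniformly without replacement. Given $S$, the mean of $\delta_J(S)$ is at most $d/(10(d-1))\le0.105$. By Hoeffding's inequality, $\delta_J(S)>1/9$ has probability at most $1/d$. Apply Theorem 1 with $\beta=5$. ∎

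A rank-$r$ state has $2rd-r^2-1$ real parameters, so this count is optimal up to a factor $\mathcal O(\log d)$.

We next turn to the program (3) itself. The function

$$
g(\alpha)=1-2\alpha(1-\log\alpha)
$$

decreases on $(0,1]$. Its unique zero is $\alpha_*=0.1866\ldots$.

*Theorem 2:* Let $\rho$ have rank $r$ and random support. Suppose that the measurements consist of an admissible set of imaginary strings and the complete shifts in $J$. Here $J$ is either a fixed nonempty set of nonzero shifts or the set of all shifts.

1. Let $0<\alpha<\alpha_*$. With probability at least $1-C_0r/(g(\alpha)\sqrt d)$, program (3) recovers $\rho$ for every real $S$ with $\delta_J(S)\le\alpha$.
2. Let a real $S$ be fixed independently of $\rho$, with $\delta_J(S)=1-\zeta<1$. Then (3) recovers $\rho$ with probability at least $1-C_0r/(\zeta\sqrt d)$.
3. Fix $\alpha\in(\alpha_*,1]$. With probability tending to one as $d\to\infty$, there is a real symmetric $S$ with $\delta_J(S)\le\alpha$ for which no minimizer of (3) has $\rho'=\rho$.
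4. Suppose that $r/\sqrt d\to\infty$ and all $d^2$ strings are measured. There is a fixed real $S\succeq0$ with $\mathcal O(d^3/r^2)=o(d^2)$ nonzero entries for which, with probability tending to one, no minimizer has $\rho'=\rho$.

*Proof:* See Appendix B. ∎

For $r=o(\sqrt d)$, parts 1 and 3 identify the breakdown point as $\alpha_*$, which exceeds the density $1/10$ used in [1]. This value is the same for one complete shift as for complete data. In part 2, the signs and positions of the errors are arbitrary, and the clean fraction may tend to zero. Part 4 shows why a different estimator is needed at larger ranks.

*Remark 1:* By Fact 2, Theorem 2 can be applied with $\mathcal O(rd\log^6d)$ measurements. If only the total density of $S$ is bounded by a fixed $\alpha<\alpha_*$, it suffices to draw $\mathcal O(\log d)$ shifts independently of $S$, as in Corollary 1. The disturbance outside these shifts is generally not recovered.

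*Remark 2:* The proof shows what the quantum constraints contribute. Positivity and unit trace force every feasible error to lie close to a matrix $2\operatorname{Re}(\Xi C\Xi^{\mathrm T})$. The off-diagonal entries of such a matrix are sums of independent Laplace variables. A single Laplace variable is the worst case, and it determines $\alpha_*$.

## V. Uniformly Random Measurements

We now use only uniformly random strings, as in [1]. Define

$$
\varepsilon(\rho)=1-\|\operatorname{Im}\rho\|_*=1-\operatorname{tr}K_+,
\qquad
\hat\rho=\frac{\hat K_+}{\operatorname{tr}\hat K_+}.
\tag{7}
$$

If $\hat K=0$, let $\hat\rho$ be any state. The next theorem needs neither a random state nor a sparse disturbance.

*Theorem 3:* Fix any state $\rho$ of rank at most $r$, and measure $m$ uniformly random strings. For $\beta\ge1$, each of the following holds with probability at least $1-e^{-\beta}$, simultaneously for all real $S$.

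1. If $m\ge C_0\beta rd\log d$, then $1-F(\hat\rho,\rho)^2\le\varepsilon(\rho)$.
2. If $m\ge C_0\beta rd\log^6d$, then every feasible point of (3) satisfies $1-F(\rho',\rho)^2\le15\varepsilon(\rho)$.

*Proof:* See Appendix C. ∎

These bounds say nothing about a real state, for which $\varepsilon(\rho)=1$. For Wishart states of fixed rank, they are exponentially small in the number of qubits on average, and $\hat\rho$ is asymptotically optimal.

*Theorem 4:* Let $\rho$ be a Wishart state, let $d\to\infty$ with $r=o(d)$, and measure $m$ uniformly random strings. Then $\mathbb E\varepsilon(\rho)=(1+o(1))(r+1)/(2d)$, and the following hold.

1. If $m\ge C_0rd\log^2d$, then under any real disturbance,
$$
\mathbb E\big[1-F(\hat\rho,\rho)^2\big]\le(1+o(1))\frac{r+1}{4d}.
$$
2. Fix $\alpha\in(0,1]$. Let the entries of $S$ be independent of each other, of $\rho$, and of the strings. Each is zero with probability $1-\alpha$ and is $\mathcal N(0,\nu^2)$ otherwise, where $\nu\ge1/(100\sqrt r)$. If $m\le\alpha d^2/(50\log d)$, then every state-valued estimator $\tilde\rho$ satisfies
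$$
\mathbb E\big[1-F(\tilde\rho,\rho)^2\big]\ge(1-o(1))\frac{r+1}{4d}.
$$

*Proof:* See Appendix D. ∎

Since $\|\rho\|_F\approx1/\sqrt r$, part 2 covers the disturbance amplitude used in [1]. Between order $rd\log^2d$ and order $d^2/\log d$, further uniformly random measurements give no first-order improvement. Some change in the sampling rule, such as the complete shifts of Section III, is therefore necessary for exact recovery at the measurement count sought in [1].

## VI. Conclusion

A low-rank state with random complex support can be recovered exactly from $\mathcal O(rd\log d)$ suitably chosen Pauli measurements, despite $d^2/10$ real errors that are independent of that choice. We also determined the breakdown point and rank limit of the program in [1], and the optimal error for Wishart states under uniform sampling. The results concern exact expectation values and real disturbances. The absolute constants have not been optimized, so the bounds do not give numerical predictions for a five-qubit experiment.

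## Appendix A
## Proof of Theorem 1

We first record the inequalities that are used in several proofs. Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors in $\mathbb R^k$, and fix weights $w_j\in[0,1]$. Each of the following three inequalities holds for all unit vectors $h$ with probability at least $1-e^{-t^2/2}$:

$$
\sqrt N-\sqrt k-t\le\Big(\sum_j\langle g_j,h\rangle^2\Big)^{1/2}\le\sqrt N+\sqrt k+t,
\tag{8}
$$

$$
\sum_jw_j|\langle g_j,h\rangle|\ge\sqrt{2/\pi}\sum_jw_j-\sqrt N(4\sqrt k+t).
\tag{9}
$$

The bounds (8) are standard [20]. In (9), the supremum of the deviation from the mean has expectation at most $4\sqrt{Nk}$, by symmetrization and contraction [21]. This supremum is a $\sqrt N$-Lipschitz function of the Gaussian vectors, so Gaussian concentration applies.

For any real array $\Delta$ on the shifts in $J$,

$$
\begin{aligned}
\operatorname{av}|S-\Delta|-\operatorname{av}|S|
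&\ge\operatorname{av}(\mathbf 1_{\Omega^c}|\Delta|)-\operatorname{av}(\operatorname{sgn}(S)\Delta)\\
&\ge\operatorname{av}|\Delta|-2\operatorname{av}(\mathbf 1_\Omega|\Delta|).
\end{aligned}
\tag{10}
$$

Products here are entrywise. Both lower bounds are positively homogeneous in $\Delta$ and are $1$-Lipschitz with respect to $\operatorname{av}|\cdot|$.

The proof has three steps. The first identifies the regression space, the second bounds two moments uniformly on that space, and the third applies (10).

*Step 1:* The matrix $G=\sqrt2[\operatorname{Re}\Xi,\operatorname{Im}\Xi]$ has independent standard Gaussian rows $g_x^{\mathrm T}\in\mathbb R^{2r}$. Moreover, $[\Xi,\bar\Xi]$ equals $G$ times a unitary matrix. The hypotheses imply $2r\le d$, so $G$ has full column rank almost surely.

Write $\rho=\Xi\Lambda\Xi^{\mathrm H}$ with $\Lambda\succ0$. Then

$$
K=[\Xi,\bar\Xi]\operatorname{diag}(\Lambda,-\bar\Lambda)[\Xi,\bar\Xi]^{\mathrm H}.
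$$

Thus $K$ and $G$ have the same range, which contains the range of $\operatorname{Re}\rho$. By Fact 1, $\hat K=K$ except with probability $e^{-\beta}$.

Since $\rho=\operatorname{Re}\rho+K/2$, it remains to show that one of the lower bounds in (10) is positive for every array

$$
u_{xy}=g_x^{\mathrm T}Bg_y,\qquad B=B^{\mathrm T},\quad\|B\|_F=1.
$$

*Step 2:* Put $t=3\sqrt{\log d}$ and $\eta=(4\sqrt{2r}+t)/\sqrt q\le1$. Fix weights $w_{xy}\in\{0,1\}$ on $J$, with row averages $\zeta_x$ and overall average $\zeta$.

Apply (9) and the upper bound in (8) to each family $\{g_{x+a}:a\in J\}$, with weights $w_{x,x+a}$. Apply them also to the family of all $g_x$, with weights $\zeta_x$. The total failure probability is at most $2(d+1)d^{-9/2}\le1/d$.

Let $B$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Since $\sum_j\lambda_j^2=1$, Jensen's inequality gives $\|Bg_x\|\ge\sum_j\lambda_j^2|\langle e_j,g_x\rangle|$. Hence

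$$
\frac1d\sum_x\zeta_x\|Bg_x\|\ge\sqrt{2/\pi}\,\zeta-\eta,
\qquad
\frac1d\sum_x\|Bg_x\|^2\le(1+\eta)^2.
$$

The bounds for row $x$ hold in every direction, including $Bg_x$. Summing them over $x$ gives, for all $B$,

$$
\operatorname{av}(w|u|)\ge\frac1d\sum_x\big(\sqrt{2/\pi}\,\zeta_x-\eta\big)\|Bg_x\|\ge\frac2\pi\zeta-3\eta,
\qquad
\operatorname{av}(u^2)\le(1+\eta)^4.
\tag{11}
$$

*Step 3:* For part 1, take $w=1$. Since $\pi^2/4<5/2$, a large $C_0$ makes (11) imply $\operatorname{av}(u^2)\le\frac52(\operatorname{av}|u|)^2$.

Put $\alpha=\delta_J(S)\le1/9$. Applying Cauchy–Schwarz to the covariance of $\mathbf 1_\Omega$ and $|u|$ yields

$$
\frac{\operatorname{av}(\mathbf 1_\Omega|u|)}{\operatorname{av}|u|}
\le\alpha+\sqrt{\tfrac32\alpha(1-\alpha)}
\le\frac{1+\sqrt{12}}9<\frac12.
$$

The second lower bound in (10) is therefore positive.

For part 2, take $w=\mathbf 1_{\Omega^c}$. A large $C_0$ gives $\eta\le\zeta/30$, so $\operatorname{av}(w|u|)\ge\zeta/2$. Also,

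$$
|\operatorname{av}(\operatorname{sgn}(S)u)|
\le\big\|\operatorname{av}\big(\operatorname{sgn}(S_{xy})g_xg_y^{\mathrm T}\big)\big\|_F.
$$

Because $x\ne y$, two summands on the right are uncorrelated unless they involve the same unordered pair. The right side thus has mean square at most $8r^2/(qd)$. It is less than $\zeta/2$ except with probability $32r^2/(\zeta^2qd)\le r/d$. The first lower bound in (10) is then positive. ∎

## Appendix B
## Proof of Theorem 2

Step 1 eliminates $S'$ from (3). Step 2 describes the feasible errors, and Step 3 controls their entries. Step 4 proves recovery, and Step 5 proves the two converses.

*Step 1:* Put $\Delta=\rho'-\rho$. For an imaginary string $\omega$, the real and imaginary parts of its constraint are

$$
\operatorname{tr}(\omega\Delta)=0,\qquad\operatorname{tr}(\omega(S'-S))=0.
$$

Each string involves only one shift. The constraints on $S'$ outside $J$ therefore do not involve $\rho'$, while on $J$ they read $S'=S-\Delta$.

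It follows that (3) minimizes $\operatorname{av}|S-\Delta|$ over states $\rho'$ that agree with $\rho$ on all measured imaginary strings. For these states, $\Delta$ is real on $J$, and $Z=\Delta-\bar\Delta$ satisfies (5).

*Step 2:* Let the columns of $U$ be an orthonormal basis of the range of $\rho$. Put

$$
P=UU^{\mathrm H},\qquad Q=I-P,\qquad\kappa=\|U^{\mathrm T}U\|_F=\|\bar PP\|_F.
$$

*Lemma 1:* If $\kappa\le1/50$, every feasible $\Delta$ has the form

$$
\Delta=2\operatorname{Re}(UAU^{\mathrm T})+E,\qquad\|E\|_*\le75\kappa\|A\|_F,
\tag{12}
$$

for some $A\in\mathbb C^{r\times r}$.

*Proof:* The matrix $N=Q\Delta Q=Q\rho'Q$ is positive semidefinite. Put $t=\operatorname{tr}N$. Let $P_0$ be the orthogonal projector onto the complement of the range of $[U,\bar U]$. This projector is real and satisfies $P_0=P_0Q$, so $\|P_0ZP_0\|_*\le2t$. By (6) and (5),

$$
\|Z\|_*\le\tfrac52t,
\qquad
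|\operatorname{tr}(PZ)|\le\sqrt r\|Z\|_F\le\tfrac14t.
$$

The trace constraint gives $\operatorname{tr}(P\Delta)=-t$. Hence

$$
\operatorname{tr}(\bar P\Delta)=\operatorname{tr}(P\bar\Delta)=-t-\operatorname{tr}(PZ)\le-\tfrac34t.
$$

On the other hand, $\Delta=N+P\Delta+Q\Delta P$ and $\operatorname{tr}(\bar PN)\ge0$. These give $\operatorname{tr}(\bar P\Delta)\ge-2\kappa\|\Delta\|_F$. Therefore

$$
t\le3\kappa\|\Delta\|_F.
\tag{13}
$$

The Gram matrix of $[U,\bar U]$ is at least $(1-\kappa)I$. Let $P_1=UW^{\mathrm H}$ be the oblique projector onto the range of $U$ along the ranges of $\bar U$ and $P_0$. Set $L=I-P_1=\bar P_1+P_0$. Then $L=LQ$ and $\|L\|^2\le1/(1-\kappa)$.

Put $R=\operatorname{Re}\Delta=\Delta-Z/2$. Expanding $I=P_1+\bar P_1+P_0$ on both sides of $R$ gives

$$
R=2\operatorname{Re}(P_1R\bar P_1^{\mathrm H})+2\operatorname{Re}(LRL^{\mathrm H})-P_0RP_0.
$$

The first term is $2\operatorname{Re}(UAU^{\mathrm T})$ with $A=W^{\mathrm H}R\bar W$. Since $\|QRQ\|_*\le9t/4$ and $\|P_0RP_0\|_*\le t$, the remainder in (12) satisfies

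$$
\|E\|_*\le\frac{5t}4+\frac{9t}{2(1-\kappa)}+t\le7t.
$$

By (13), $\|E\|_*\le21\kappa(2\|A\|_F+\|E\|_*)$. Rearranging proves (12). ∎

*Step 3:* For $C\in\mathbb C^{r\times r}$, put $u_C=2\operatorname{Re}(\xi^{\mathrm T}C\xi')$, where $\xi$ and $\xi'$ are independent standard complex Gaussian vectors.

*Lemma 2:* If $\mathbb E|u_C|=1$, then $\|C\|_F\le1$ and $\mathbb E(|u_C|-\tau)_+\le e^{-\tau}$ for all $\tau\ge0$.

*Proof:* In dimension one, $2\operatorname{Re}(\xi\xi')$ has characteristic function $1/(1+s^2)$. It is thus a Laplace variable with density $e^{-|s|}/2$. By unitary invariance, $u_C$ is distributed as a sum of independent such variables, weighted by the singular values of $C$. Its law is symmetric and log-concave, with variance $2\|C\|_F^2$.

The tail $T(s)=\mathbb P(|u_C|>s)$ is therefore log-concave, with $T(0)=1$. This implies $T(s+\tau)\le T(s)T(\tau)$. For $h(\tau)=\mathbb E(|u_C|-\tau)_+$, integration over $s$ gives

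$$
h(\tau)\le T(\tau)=-h'(\tau).
$$

Since $h(0)=1$, we obtain $h(\tau)\le e^{-\tau}$. Finally, $2\|C\|_F^2=2\int_0^\infty h\le2$. ∎

Suppose for now that $0\notin J$. Let $\xi_x^{\mathrm T}$ be the rows of $\Xi$, and write $u_{xy}=2\operatorname{Re}(\xi_x^{\mathrm T}C\xi_y)$. For a $1$-Lipschitz function $f$ with $f(0)=0$ and fixed weights $w_{xy}\in[-1,1]$, define

$$
D(f,w)=\sup_{\|C\|_F\le1}\big|\operatorname{av}\big(w\,[f(u)-\mathbb Ef(u_C)]\big)\big|.
$$

Each nonzero shift splits into two families of $d/2$ entries, with one ordering of each pair $\{x,x+a\}$ in each family. The entries within a family are independent. Apply symmetrization and contraction [21] to each family, and average over the families. With independent random signs $\epsilon_j$, this gives

$$
\mathbb ED(f,w)\le\frac8d\,\mathbb E\Big\|\sum_{j=1}^{d/2}2\epsilon_j\xi_j\xi_j'^{\mathrm T}\Big\|_F\le\frac{12r}{\sqrt d}.
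\tag{14}
$$

*Step 4:* Parts 1 and 2 are trivial unless $r\le\sqrt d/C_0$, so assume this bound. By (8), all singular values of $\Xi$ lie in $[\sqrt d/2,2\sqrt d]$ except with probability $2e^{-d/32}$. We work on this event. There, $\kappa\le\kappa':=4\|\Xi^{\mathrm T}\Xi\|_F/d$. A direct calculation gives

$$
\mathbb E\|\Xi^{\mathrm T}\Xi\|_F^2=dr(r+1),
\qquad\text{so}\qquad
\mathbb E\kappa'\le6r/\sqrt d.
\tag{15}
$$

Suppose that $\kappa'\le1/50$, and let $\Delta\ne0$ be feasible. Lemma 1 gives $\Delta=2\operatorname{Re}(\Xi C\Xi^{\mathrm T})+E$ with $C\ne0$ and $\|E\|_*\le300\kappa'd\|C\|_F$.

The lower bounds in (10) are homogeneous, so we may rescale $\Delta$ until $C$ satisfies the hypothesis of Lemma 2. For every shift, $\sum_x|E_{x,x+a}|$ is the inner product of $E$ with a unitary matrix and is at most $\|E\|_*$. Thus $\operatorname{av}|E|\le300\kappa'$.

For part 1, put $\tau=\log(1/\alpha)$ and $f_\tau(s)=(|s|-\tau)_+$. For every $\Omega$ of relative size at most $\alpha$, Lemma 2 gives

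$$
\operatorname{av}(\mathbf 1_\Omega|u|)\le\alpha\tau+\operatorname{av}f_\tau(u)\le\alpha\tau+\alpha+D(f_\tau,1).
$$

The second lower bound in (10) is therefore at least

$$
g(\alpha)-D(|\cdot|,1)-2D(f_\tau,1)-300\kappa'.
\tag{16}
$$

For part 2, use $\mathbb Eu_C=0$. The first lower bound in (10) is at least

$$
\zeta-D(|\cdot|,\mathbf 1_{\Omega^c})-D(\mathrm{id},\operatorname{sgn}S)-300\kappa'.
\tag{17}
$$

By (14), (15), and Markov's inequality, these expressions are positive with the stated probabilities. Positivity of either one also implies $\kappa'\le1/50$.

If $J$ contains all shifts, apply the argument to its nonzero shifts. The disturbed fraction changes by $\mathcal O(1/d)$, which reduces (16) or (17) by $\mathcal O(1/d)$. The zero shift contributes at most $\|\Delta\|_*/(d(d-1))=\mathcal O(\sqrt r/d)$ in absolute value. Both losses are absorbed by $C_0$.

*Step 5:* Suppose that $Y$ is real, symmetric, and traceless, and that $QYQ$ is positive definite on the range of $Q$. By a Schur complement argument, $\rho+sY$ is a state for all small $s>0$. It is feasible because $Y$ is real.

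For part 3, let $z$ be the first column of $\Xi$. Put $\Phi=\pm2\operatorname{Re}(zz^{\mathrm T})$, with the sign chosen so that $\operatorname{tr}\Phi<0$. This is possible almost surely. Since $Q\Phi Q=0$, we may take $Y=\Phi-(\operatorname{tr}\Phi)I/d$.

Each off-diagonal $|Y_{xy}|$ is a standard exponential variable. Choose $\tau$ with $\alpha_*<e^{-\tau}<\alpha$, and let $\Omega=\{(x,y):x\ne y,\ |Y_{xy}|>\tau\}$. On a nonzero shift, each of the following averages involves $d/2$ independent variables and has variance $\mathcal O(1/d)$. Averaging over shifts preserves this bound, and the diagonal is negligible when all shifts are measured. Hence, in probability,

$$
\operatorname{av}(\mathbf 1_\Omega)\to e^{-\tau}<\alpha,
\qquad
\operatorname{av}|Y|\to1,
\qquad
\operatorname{av}(\mathbf 1_\Omega|Y|)\to(1+\tau)e^{-\tau}>\tfrac12.
$$

For $S=s\mathbf 1_\Omega Y$, the state $\rho+sY$ has a strictly smaller objective than $\rho$.

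For part 4, put $\Phi=-2\kappa^{-2}\operatorname{Re}(U\,\overline{U^{\mathrm T}U}\,U^{\mathrm T})$. Then

$$
Q\Phi Q=0,\qquad\operatorname{tr}\Phi=-2,\qquad\|\Phi\|_1\le d\|\Phi\|_F\le2d/\kappa.
$$

Split the columns of $\Xi$ into nearly equal blocks $\Xi_1$ and $\Xi_2$. Conditioning on $\Xi_1$ and applying Chebyshev's inequality gives $\|\Xi_1^{\mathrm T}\Xi_2\|_F^2=(1+o(1))dr^2/4$ in probability. Also, $\|\Xi\|\le3\sqrt d$ with probability tending to one. On these events,

$$
\kappa\ge\frac{\|\Xi^{\mathrm T}\Xi\|_F}{\|\Xi\|^2}\ge\frac r{20\sqrt d}.
$$

Let $k=\lceil50d^{3/2}/r\rceil$, let $v$ be the uniform unit vector on the first $k$ coordinates, and set $S=vv^{\mathrm T}$. Take $Y=\Phi+S+I/d$. For small $s>0$,

$$
\|S-sY\|_1\le(1-s)k+s(2d/\kappa+1)<k=\|S\|_1.
$$

Since $S$ has $k^2$ nonzero entries, this proves part 4. ∎

## Appendix C
## Proof of Theorem 3

We use two standard properties of fidelity [22]. For $A,B\succeq0$,

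$$
2F(A,B)\ge\operatorname{tr}A+\operatorname{tr}B-\|\sqrt A-\sqrt B\|_F^2
\ge\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_*.
\tag{18}
$$

Also, the Bures distance $d_B(A,B)=(\operatorname{tr}A+\operatorname{tr}B-2F(A,B))^{1/2}$ satisfies the triangle inequality. Write $\varepsilon=\varepsilon(\rho)$, and let $P_+$ be the projector onto the positive eigenspace of $K$.

*Step 1:* Let $\rho'$ be any state, and put $Z=\rho'-\bar\rho'-K$ and $N=P_+\bar\rho'P_+\succeq0$. Then

$$
P_+\rho'P_+=K_++N+P_+ZP_+.
$$

This matrix has trace at least $\operatorname{tr}K_++\operatorname{tr}N-\|Z\|_*$. Its nuclear distance from $K_+$ is at most $\operatorname{tr}N+\|Z\|_*$. By (18),

$$
F(\rho',K_+)=F(P_+\rho'P_+,K_+)\ge1-\varepsilon-\|Z\|_*.
\tag{19}
$$

Take $\rho'=\rho$ and normalize $K_+$. When $\hat K=K$, this gives $F(\rho,\hat\rho)^2\ge1-\varepsilon$, the case $K=0$ being trivial. Fact 1 now proves part 1.

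*Step 2:* On the event of Fact 2, the matrix $Z$ satisfies (6) for every feasible $\rho'$. Let $P_0$ project onto the kernel of $K$. Then

$$
2\ge\|K+Z\|_*\ge\|K\|_*+\|P_0ZP_0\|_*-\|Z-P_0ZP_0\|_*
\ge2-2\varepsilon+\tfrac35\|Z\|_*.
$$

Hence $\|Z\|_*\le10\varepsilon/3$. By (19), $d_B(\rho,K_+)^2\le\varepsilon$ and $d_B(\rho',K_+)^2\le23\varepsilon/3$. Therefore

$$
1-F(\rho,\rho')^2\le d_B(\rho,\rho')^2\le\big(1+\sqrt{23/3}\big)^2\varepsilon\le15\varepsilon.
$$

This proves part 2. ∎

## Appendix D
## Proof of Theorem 4

We first compute $\varepsilon=\varepsilon(\rho)$ and the error of $\hat\rho$. We then construct a second state with the same distribution and the same imaginary part, and show that the data cannot distinguish the two.

*Step 1:* Apply (8) to $G$ with $t=d^{1/4}$. On an event $\mathcal G$ of probability at least $1-2e^{-\sqrt d/2}$, all singular values of $[\Xi,\bar\Xi]$ are $(1+o(1))\sqrt d$. The error terms below are uniform on $\mathcal G$, and matrix error terms are measured in operator norm.

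Put $\Psi=\Xi/\|\Xi\|_F$, $X=[\Psi,\bar\Psi]$, and $\Sigma=\operatorname{diag}(I_r,-I_r)$. Then

$$
\rho=\Psi\Psi^{\mathrm H},\qquad K=X\Sigma X^{\mathrm H},\qquad X^{\mathrm H}X=(I+o(1))/r.
$$

Thus $K$ has $r$ positive and $r$ negative eigenvalues, all of modulus $(1+o(1))/r$. Let $P_+$ and $P_-=\bar P_+$ be the corresponding projectors, and put $\Gamma=P_+-P_-=rK+o(1)$. It follows that

$$
\Psi^{\mathrm H}\Gamma\Psi=\frac{I+o(1)}r\succ0,
\qquad
\Psi^{\mathrm H}P_+\Psi=\frac{I+o(1)}r,
\qquad
\Psi^{\mathrm H}P_-\Psi=\frac{o(1)}r.
\tag{20}
$$

We have $\operatorname{tr}(\Gamma\rho)=1-\varepsilon$ and $\operatorname{tr}((P_++P_-)\rho)=1$. Consequently, $N=P_+\bar\rho P_+=\overline{P_-\rho P_-}$ satisfies

$$
\operatorname{tr}N=\varepsilon/2,\qquad\|N\|=o(1/r),\qquad P_+\rho P_+=K_++N.
\tag{21}
$$

In particular, $\varepsilon=o(1)$. By (20),

$$
\|P_+\rho P_-\|_F^2
=\operatorname{tr}\big(\Psi^{\mathrm H}P_+\Psi\,\Psi^{\mathrm H}P_-\Psi\big)
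=(1+o(1))\frac{\varepsilon}{2r}.
\tag{22}
$$

Since $P_+KP_-=0$, the off-diagonal blocks of $\rho$ and $\bar\rho$ agree. Therefore

$$
\operatorname{tr}(\rho\bar\rho)=2\operatorname{tr}((K_++N)N)+2\|P_+\rho P_-\|_F^2=(1+o(1))\frac{2\varepsilon}r.
$$

The left side equals $\|\Xi^{\mathrm T}\Xi\|_F^2/\|\Xi\|_F^4$, and $\|\Xi\|_F^2=(1+o(1))rd$. By (15),

$$
\mathbb E[\varepsilon\mathbf 1_{\mathcal G}]=(1+o(1))\frac{r+1}{2d}.
\tag{23}
$$

Here the contribution of $\mathcal G^c$ to (15) is negligible by Cauchy–Schwarz. Since $0\le\varepsilon\le1$, the same formula holds for $\mathbb E\varepsilon$.

*Step 2:* On matrices bounded below by $\lambda I$, the square root is $1/(2\sqrt\lambda)$-Lipschitz in Frobenius norm. Applying this on the range of $P_+$ and using (21) gives

$$
\big\|\sqrt{K_++N}-\sqrt{K_+}\big\|_F^2\le\mathcal O(r)\|N\|\operatorname{tr}N=o(\varepsilon).
$$

By (18), $F(\rho,K_+)\ge1-\varepsilon+(1/4-o(1))\varepsilon$. When $\hat K=K$, squaring and dividing by $1-\varepsilon$ yields

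$$
1-F(\rho,\hat\rho)^2\le(1/2+o(1))\varepsilon.
$$

Fact 1 with $\beta=2\log d$ and (23) prove part 1.

*Step 3:* Define $\rho^\dagger=\Gamma\rho\Gamma$. Almost surely, the range of $\rho$ lies in that of $K$. Hence $\rho^\dagger=O_\rho\rho O_\rho^{\mathrm T}$, where

$$
O_\rho=i\Gamma+I-P_+-P_-
$$

is real orthogonal. Since $\Gamma K\Gamma=K$, the two states have the same imaginary part.

They also have the same distribution. Let $O$ be an independent Haar orthogonal matrix. The Wishart law is invariant under conjugation by $O$, and

$$
(O\rho O^{\mathrm T})^\dagger=(OO_\rho)\rho(OO_\rho)^{\mathrm T}.
$$

Given $\rho$, the matrix $OO_\rho$ is again Haar distributed, which proves the claim.

On $\mathcal G$, (20) and (22) give

$$
F(\rho,\rho^\dagger)=\|\Psi^{\mathrm H}\Gamma\Psi\|_*=1-\varepsilon,
\qquad
\|\rho-\rho^\dagger\|_F^2=8\|P_+\rho P_-\|_F^2=o(1/r).
\tag{24}
$$

Every state $\tilde\rho$ satisfies $F(\tilde\rho,\rho)^2+F(\tilde\rho,\rho^\dagger)^2\le1+F(\rho,\rho^\dagger)$ [22]. Its infidelities with $\rho$ and $\rho^\dagger$ therefore sum to at least $\varepsilon$.

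*Step 4:* Remove repeated strings. Put $A_j=\omega_j/\sqrt d$ for a real string and $A_j=-i\omega_j/\sqrt d$ for an imaginary one. These are orthonormal real matrices. The data are equivalent to some coefficients of $K$ together with the vector

$$
\big(\operatorname{tr}[A_j(\operatorname{Re}\rho+S)]\big)_j.
\tag{25}
$$

Let $m_a$ be the number of strings with shift $a$, and put $v_{xy}=((A_j)_{yx})_j$. Then

$$
\sum_{x,y}v_{xy}v_{xy}^{\mathrm T}=I,\qquad\|v_{xy}\|^2=m_{x+y}/d.
$$

By the scalar Chernoff bound, $\max_am_a\le\alpha d/(25\log d)$ with probability $1-o(1)$. On this event, the matrix Chernoff bound [23] gives

$$
\sum_{(x,y)\in\Omega}v_{xy}v_{xy}^{\mathrm T}\succeq\frac\alpha2I
$$

except with probability $d^2\exp(-\alpha d/(8\max_am_a))=o(1)$.

Condition on such strings and such a support. The vector (25) is Gaussian with covariance at least $(\alpha\nu^2/2)I$. Its means under $\rho$ and $\rho^\dagger$ differ in norm by at most $\|\rho-\rho^\dagger\|_F$, which is $o(\nu)$ by (24). Thus the two data distributions have total variation distance $o(1)$, uniformly on $\mathcal G$.

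Let $\mathcal R(\rho)$ be the mean infidelity of a given estimator when the true state is $\rho$. Step 3 now gives $\mathcal R(\rho)+\mathcal R(\rho^\dagger)\ge(1-o(1))\varepsilon$ on $\mathcal G$. The two states have the same distribution, so (23) yields

$$
\mathbb E\mathcal R(\rho)\ge\frac{1-o(1)}2\,\mathbb E[\varepsilon\mathbf 1_{\mathcal G}]=(1-o(1))\frac{r+1}{4d}.
$$

This proves part 2. ∎
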